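# No Symmetric Input Distribution Removes the Spurious Valleys of a Typical Planar Two Layer Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for two layer ReLU networks require the input distribution to be good in some sense. We ask whether a good distribution exists at all when it may be chosen with full knowledge of the teacher network. For symmetric inputs in the plane, the answer is typically no. With probability tending to one, a teacher with $n$ independent Gaussian weight vectors is identifiable and has the following property. Under every symmetric input distribution with full support, the loss of a student of the same width has at least $2^{(1-o(1))n}$ spurious valleys, counted up to permutation. This holds whether or not the output weights are trained. With fixed output weights, we obtain the same count in any fixed dimension for all distributions, symmetric or not, whose smoothness is at least inverse polynomial in $n$.

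**Key words:** Optimization, Input distribution, Neural network, Spurious valley, Zonotope

## Chapter 1. Introduction

Neural networks are trained by descent on a non-convex loss, and the shape of this loss depends on the input distribution. Du et al. [4] measured this dependence by a notion of smoothness. Park [8] carried their notion to the two layer ReLU network with fixed output weights, and gave conditions on the distribution under which a student converges to its teacher. This makes the distribution a free variable, and it suggests a question.

*Given the teacher, can we always choose an input distribution under which the loss has no spurious valley?*

For one neuron every distribution works, because the error at each input is non-increasing along the segment from the student to the teacher. Li et al. [6] showed that two orthonormal teacher neurons with Gaussian input give no spurious minimum with nonzero weights. By a linear change of variables, any two linearly independent neurons have such a distribution.

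The negative results that we know do not answer the question. Safran and Shamir [9] and Arjevani and Field [1] found spurious minima for orthonormal teachers, and Zimmermann et al. [13] found them for a planar teacher with three neurons, all with Gaussian input. Huang et al. [5] obtained exponentially many components of local minima for a constructed target with uniform input. Venturi et al. [10] produced spurious valleys by choosing the data adversarially. Yun et al. [11] and Christof and Kowalczyk [3] allow general data, but they use biases to hold neurons in an affine piece of the activation, which gives local minima without establishing a loss barrier.

In this paper the teacher is fixed first, and the distribution may be tailored to help the student. We show that for a typical planar teacher, every symmetric distribution with full support leaves at least $2^{n-2n^{2/3}}$ spurious valleys. No density or quantitative smoothness is assumed. To our knowledge, this is the first result in which one identifiable teacher has loss barriers under all such distributions.

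We use three known ideas. The first is that a ReLU network is an absolute value network plus a linear map, so reversing neurons changes only the linear map (Zhou et al. [12]). The second is the interlacing of kinks, which is classical for splines with free knots and appears in [13] together with the zonotope picture. The third is that random subset sums are dense (Lueker [7], Becchetti et al. [2]). The new step is a comparison that holds at each input separately, so that no weighting of the inputs can undo it.

**Chapter 2** introduces the network and treats smooth inputs in any dimension. **Chapter 3** removes the smoothness assumption in the plane. **Chapter 4** concludes, and the longer proofs are in **Chapter 5**.

## Chapter 2. In case of smooth input

Fix $d\ge2$. For weights $W=(w_1,\dots,w_n)\in(\mathbb R^d)^n$, a teacher $V=(v_1,\dots,v_n)$ and $\sigma(x)=\max(x,0)$, put

$$f(W,z)=\sum_{i=1}^n\sigma(w_i^\top z),\qquad L(W)=\tfrac12\,\mathbb E\big[(f(W,z)-f(V,z))^2\big].$$

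This is the network of [8] without its constant pooling factor. We have

$$f(W,z)=h_W(z)+\tfrac12 s(W)^\top z,\qquad h_W(z)=\tfrac12\sum_i|w_i^\top z|,\qquad s(W)=\sum_i w_i. \tag{2.1}$$

Throughout, an **input distribution** has $\mathbb E\|z\|^2<\infty$ and gives positive probability to every nonempty open cone. Then $L$ is continuous, and $L(W)=0$ only if $f(W,\cdot)=f(V,\cdot)$. Since $f(W,z)\ge\sigma(w_i^\top z)$ for each $i$, the sublevel sets of $L$ are compact.

We call $V$ **identifiable** if only its permutations compute $f(V,\cdot)$. We write $\bar w$ for the first two coordinates of $w$. The width $n$ is always assumed large, with a threshold that does not depend on the distribution.

**Definition 2.1.** *(adapted from Venturi et al. [10])* A **spurious valley** is a connected component of a sublevel set on which the infimum of the loss is positive. When we count valleys, we count components of one sublevel set, up to permutation of the neurons.

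No continuous path of non-increasing loss leads from a spurious valley to the teacher.

**Definition 2.2.** The **wall** $\Sigma$ is the set of $W$ for which $\bar w_i,\bar w_j$ are linearly dependent for some $i\ne j$. For $W\notin\Sigma$, read the $2n$ vectors $\pm\bar w_i$ counterclockwise, writing $+$ for each $\bar w_i$ and $-$ for each $-\bar w_i$. The resulting cyclic sequence is the **word** of $W$.

**Lemma 2.3.** *Let $V$ be identifiable. Suppose that $L\ge c$ on $\Sigma$, and that $N$ students with different words have $L<c$. Then a sublevel set at a level below $c$ has at least $N-1$ spurious valleys. Each has nonempty interior and contains a local minimum.*

*Proof.* Take a level strictly between $c$ and the largest of the $N$ losses. Its sublevel set misses $\Sigma$. The word is locally constant off $\Sigma$ and invariant under permutations, so the students lie in $N$ inequivalent components. At most one of these contains a permutation of $V$. The others are compact, so $L$ has a positive minimum on each. This minimum is below the level, so it is attained at an interior point. □

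Next we list what we need from the teacher. Divide the lines through the origin of $\mathbb R^2$ into 100 **sectors** of angle $\pi/100$, and assign $v_i$ to the sector of $\mathbb R\bar v_i$. Put $k=\lceil n^{2/3}\rceil$.

**Definition 2.4.** For a positive integer $A$, an identifiable teacher is **$A$-typical** if the following hold.

- **(T1)** $\|\bar v_i\|\ge1/n$ and $\|v_i\|\le\log n$ for all $i$, and $\|s(V)\|\le n^{3/5}/2$. The lines $\mathbb R\bar v_i$ make pairwise angles at least $n^{-3}$.
- **(T2)** Each sector holds between $n/101$ and $n/99$ neurons.
- **(T3)** Each sector holds a **reservoir**: a set of $k$ neurons whose signed sums $\sum\pm v_i$ come within $n^{-A}$ of every $y$ with $\|y\|\le n^{3/5}$.

**Lemma 2.5.** *Fix $d$ and $A$. A teacher with independent $N(0,I_d)$ neurons is $A$-typical with probability tending to one.*

*Proof.* See Section 5.1. □

In the next two lemmas, $V$ is $A$-typical.

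**Lemma 2.6.** *If $W\in\Sigma$, then $\max_{\|z\|=1}|h_W(z)-h_V(z)|\ge\rho:=n^{-5}$.*

*Proof.* Work in the plane of the first two coordinates, and put $\theta=n^{-3}/2$. The open arcs of half-width $\theta$ around unit vectors $z_i\perp\bar v_i$ are disjoint modulo $\pi$. Since $h_W$ bends on at most $n-1$ lines, it is linear on one of these arcs, say the one with center $z_i$ and ends $z_\pm$.

The expression $h(z_+)+h(z_-)-2\cos\theta\,h(z_i)$ equals $0$ for $h=h_W$, and equals $\|\bar v_i\|\sin\theta$ for $h=h_V$. Hence $4\max|h_W-h_V|\ge n^{-1}\sin\theta\ge4\rho$. □

**Lemma 2.7.** *Let $n$ vectors $e_j$ have norm at most $20\log n$. Suppose that $k$ of them match the neurons of a reservoir up to sign, with error at most $\eta$ each. Prescribe the signs of at most four of the others. Then at least $2^{n-k-5}$ sign vectors $\epsilon$ obey the prescription and satisfy*

$$\Big\|\sum_j\epsilon_je_j-s(V)\Big\|\le k\eta+n^{-A}.$$

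*Proof.* At least $n-k-4$ signs are neither prescribed nor in the reservoir. By Markov's inequality for the squared norm, at least half of their choices give a sum of norm at most $30\sqrt n\log n$. For such a choice, the signed sum outside the reservoir is within $n^{3/5}$ of $s(V)$. Choose the remaining signs by (T3). □

**Definition 2.8.** *(adapted from Du et al. [4] and Park [8])* The **smoothness** of the input at angle $\phi$ is

$$m(\phi)=\inf_{\|u\|=1}\frac{\mathbb E\big[\|z\|^2\,\mathbb I\{\angle(z,u)\le\phi\}\big]}{\mathbb E\|z\|^2}.$$

In the plane, the numerator is the trace of their matrix $\mathbf R_{w,w_*}=\mathbb E[zz^\top\mathbb I\{w^\top z\ge0,\ w_*^\top z\ge0\}]$ for a pair $w,w_*$ at angle $\pi-2\phi$.

**Theorem 2.9.** *Fix $B>0$ and $A>5+B/2$, and let $V$ be $A$-typical. Every input distribution with $m(n^{-7})\ge n^{-B}$ gives at least $2^{n-2n^{2/3}}$ spurious valleys.*

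*Proof.* Let $W\in\Sigma$, $r=f(W,\cdot)-f(V,\cdot)$ and $M=\max_{\|z\|=1}|r|$. The even part of $r$ is $h_W-h_V$, so $M\ge\rho$.

A nonnegative sublinear function is Lipschitz with constant equal to its maximum on the sphere. Thus $r$ is $(2n\log n+M)$-Lipschitz, and $|r|\ge\rho/2$ on a cap of angle $n^{-7}$. Therefore

$$L\ge\tfrac18n^{-10-B}\,\mathbb E\|z\|^2\quad\text{on }\Sigma.$$

Apply Lemma 2.7 with $e_j=v_j$ and $\eta=0$. By (2.1), each resulting student $(\epsilon_jv_j)_j$ has $L\le\frac18n^{-2A}\mathbb E\|z\|^2$, which is smaller. One word comes from at most $2n$ sign vectors. Lemma 2.3 gives at least $2^{n-k-6}/n-1\ge2^{n-2n^{2/3}}$ valleys. □

This covers every fixed distribution with a density bounded below near the origin, since then $m(\phi)\ge c\,\phi^{d-1}$.

## Chapter 3. Generalization for arbitrary symmetric input

Theorem 2.9 compares a small linear error with a larger error on the wall. A distribution chosen after the teacher can reverse this comparison, by putting nearly all of its mass where a student on the wall agrees with the teacher. So an arbitrary distribution needs a different argument.

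From now on $d=2$, and the input is **symmetric**: $z$ and $-z$ have the same law. We identify an angle $\theta$ with its unit vector, and write $\langle x,\theta\rangle$ for the inner product with that vector. Define a measure on the circle by

$$\nu(E)=\mathbb E\big[\|z\|^2\,\mathbb I\{z/\|z\|\in E\}\big].$$

It is finite and symmetric, has full support, and may have atoms. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

The function $h_W$ is the support function of the polygon $\sum_i[-w_i/2,w_i/2]$, whose edge vectors are $\pm w_i$ when $W\notin\Sigma$. Let $K$ be the polygon of the teacher, and write $h_P$ for the support function of a polygon $P$. Even and odd functions are orthogonal in $L^2(\nu)$, so

$$2L(W)=\|h_W-h_K\|_\nu^2+\tfrac14\|\langle s(W)-s(V),\cdot\rangle\|_\nu^2. \tag{3.1}$$

**Definition 3.1.** Let $\mathcal P$ be the class of origin-symmetric convex polygons with at most $2(n-1)$ vertices, including segments and $\{0\}$. Equivalently, these are the sums of $n-1$ centered segments. Put

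$$c_\nu=\tfrac12\min_{P\in\mathcal P}\|h_P-h_K\|_\nu^2.$$

The minimum exists because the objective is continuous and coercive in the $n-1$ segments. By (3.1), $L\ge c_\nu$ on $\Sigma$. The following lemma describes best approximations.

**Lemma 3.2.** *Let $J$ be a closed arc of length in $(0,\pi)$, let $b\in\mathbb R^2$, and let $r=\langle b,\cdot\rangle-h_K$. One of the following holds on $J$.*

- *(a) $r$ vanishes identically.*
- *(b) $r$ is negative at both ends, has exactly two zeros, and is positive between them.*
- *(c) For some vector $u$ we have $r\langle u,\cdot\rangle\le0$, with strict inequality on an open subarc.*

*Proof.* By homogeneity we may read signs on the chord of $J$. There $r$ is concave, and every affine function is the restriction of a linear one.

If (a) and (b) fail, then either $r\le0$, or $r$ is positive somewhere and nonnegative at one end. In both cases $r$ changes sign at most once. So some nonzero affine function has a nonpositive product with $r$. This function has at most one zero and $r\not\equiv0$, which gives (c). □

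Now we state the main result.

**Theorem 3.3.** *Let $V$ be a 13-typical planar teacher. For every symmetric input distribution, $L$ has at least $2^{n-2n^{2/3}}$ spurious valleys, at a level below $c_\nu$. In particular, a teacher with independent $N(0,I_2)$ neurons has this property for all symmetric input distributions simultaneously, with probability tending to one.*

*Proof.* See Section 5.2. □

The proof takes a best polygon $P\in\mathcal P$ and builds a two-parameter family of $2n$-gons whose support functions lie between $h_K$ and $h_P$ at every input. The size of the family is bounded below independently of $\nu$. We orient the edges so that the linear error is small, and then use the two parameters to cancel it exactly.

One may hope to escape these valleys by training the second layer, where an output weight can pass through zero and change sign. The next theorem rules this out.

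**Theorem 3.4.** *Theorem 3.3 also holds for the student $\sum_{i=1}^n o_i\sigma(w_i^\top z)$, with the loss regarded as a function of $(o,W)\in\mathbb R^n\times(\mathbb R^2)^n$.*

*Proof.* We first show that the loss is at least $c_\nu$ if some $o_i=0$. In that case the even part $g=\frac12\sum_io_i|w_i^\top z|$ bends on at most $n-1$ lines. Divide a half circle into $n-1$ half-open arcs $J_j$ on which $g$ is linear. Let $\langle b_j,\cdot\rangle$ be the best linear approximation of $h_K$ in $L^2(\nu|_{J_j})$.

The residual $\langle b_j,\cdot\rangle-h_K$ is orthogonal to linear functions on $J_j$, which excludes case (c) of Lemma 3.2. In case (a), $b_j$ is a vertex of $K$. In case (b), the set where the residual is positive is a convex cone that meets $J_j$ and misses its ends, so its directions lie inside $J_j$. In both cases, $\langle b_j,\cdot\rangle\le h_K$ outside $J_j$.

Hence $P=\operatorname{conv}\{\pm b_j\}\in\mathcal P$ satisfies

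$$\langle b_j,\cdot\rangle\le h_P\le\max(\langle b_j,\cdot\rangle,h_K)\quad\text{on }J_j.$$

It follows that $\|g-h_K\|_\nu^2\ge\|h_P-h_K\|_\nu^2\ge2c_\nu$. By symmetry the odd part can only add to the loss, so the loss is at least $c_\nu$.

Now take $W$ in a valley of Theorem 3.3, and consider the component of $((1,\dots,1),W)$ at the same level. All $o_i$ stay positive on it. There the map $(o,W)\mapsto(o_iw_i)_i$ is continuous, preserves the loss and commutes with permutations. It therefore sends the component into the valley of $W$. So these components are spurious and pairwise inequivalent. □

## Chapter 4. Conclusion

We asked whether every teacher has an input distribution without spurious valleys. First, we showed that smooth inputs give a typical teacher exponentially many valleys in any fixed dimension. Second, we showed that in the plane the same is true of every symmetric input. For these teachers, no further condition on a symmetric distribution with full support can make the landscape benign. The same applies to any positive even reweighting of its samples.

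The valleys lie below the best loss of $n-1$ neurons. They obstruct recovery of the weights rather than approximate prediction, and we have not estimated how often a random initialization falls into them. The proof of Theorem 3.3 uses symmetry, dimension two and equal widths. Whether a very non-smooth distribution can succeed when it is asymmetric, or when $d\ge3$, remains open.

## Chapter 5. Appendix

### 5.1 Proof of Lemma 2.5

Almost surely the $v_i$ are pairwise non-parallel and no nonempty subset of them sums to zero. Suppose $f(W,\cdot)=f(V,\cdot)$. Comparing the gradient jumps of the even parts gives $w_i=\pm v_i$ after a permutation. The odd parts then show that the reversed neurons sum to zero, so there are none. Thus $V$ is identifiable.

Properties (T1) and (T2) follow from Gaussian tail bounds, union bounds and Chebyshev's inequality. For example, the angle condition fails with probability $O(n^2\cdot n^{-3})$.

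For (T3), condition on the sectors of all neurons, and let $X_1,\dots,X_k$ be the first $k$ neurons of one sector. They are independent with mean zero. Their common density is bounded, and is positive on an open cone $\Omega=-\Omega$. With probability tending to one, $\|\sum X_i\|\le n^{3/5}$. Every signed sum has the form $2\sum_{i\in S}X_i-\sum X_i$. So it suffices to approximate each $y$ with $\|y\|\le n^{3/5}$ by a subset sum, within $n^{-A}/2$. The constants below depend only on $d$ and $A$.

*Coarse approximation.* We use the first half of the vectors. Choose a basis of $\mathbb R^d$ in $\Omega$, and small balls in $\Omega$ around its vectors and their negatives. There are $c,C>0$ such that all points of the balls have norm at most $C$, and every unit vector $u$ satisfies $u^\top x\ge c$ throughout one of the balls. With probability tending to one, each ball contains a fixed positive fraction of the vectors.

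If $\|y\|\ge C_0:=C^2/c$ and $x$ lies in the ball for $y/\|y\|$, then

$$\|y-x\|^2\le\|y\|^2-c\|y\|\le(\|y\|-c/2)^2.$$

After subtracting $O(n^{3/5})=o(k)$ distinct vectors, we are left with $\|y\|\le C_0$.

*Fine approximation.* Put $\xi=n^{-A}/4$, $g=\lceil n^{1/4}\rceil$ and $M=4dA+2$. From the second half of the vectors, form $g$ disjoint blocks, each made of $M$ groups of $g$ vectors. Fix $y$ with $\|y\|\le C_0$, and fix a block. Let $N$ count the choices of one vector from each group whose sum is within $\xi$ of $y$.

Since $\Omega+\Omega=\mathbb R^d$, the density of such a sum is continuous and positive everywhere. Hence $\mathbb EN\ge c'g^M\xi^d\to\infty$.

Disjoint choices are independent, and at most $Mg^{2M-1}$ ordered pairs of choices share a vector. Two different choices both succeed with probability $O(\xi^{2d})$, because each contains a vector that the other does not. Therefore

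$$\operatorname{Var}N\le\mathbb EN+O(g^{2M-1}\xi^{2d})=o\big((\mathbb EN)^2\big),$$

uniformly in $y$. So a block fails with probability at most $1/2$, and all blocks fail with probability at most $2^{-g}$. A union bound over a $\xi$-net of the ball of radius $C_0$, which has polynomial size, gives error at most $2\xi$ for every $y$. A union bound over the 100 sectors finishes the proof. □

### 5.2 Proof of Theorem 3.3

The **cell** of a vertex of a polygon is the closed arc of directions in which that vertex attains the support function. The ends of the cells are the **kinks**. The kinks of $K$ are the directions orthogonal to the $v_i$. We use three consequences of (T2) and (T3).

- An arc of length $\pi/50$ contains at least $n/101$ kinks of $K$.
- An arc containing at least $n/20$ kinks of $K$ has length at least $\pi/100$.
- Any run of at least $n/20$ consecutive edges of $K$ includes a reservoir, up to sign.

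Let $P$ attain the minimum in Definition 3.1, and put $r=h_P-h_K$. By Lemma 2.6, $\max|r|\ge\rho$. In particular, $\|r\|_\nu>0$.

**Step 1. The signs of $r$.** We claim that $P$ has exactly $2(n-1)$ vertices, and that case (b) of Lemma 3.2 holds on each of its cells.

Suppose that $P$ is a sum of $n-2$ segments. Then $(1-t)h_P+t\frac n2|v_i^\top z|$ is the support function of a member of $\mathcal P$, for each $i$ and $t\in[0,1]$. The derivative at $t=0$ of its squared distance to $h_K$, averaged over $i$, is $-2\|r\|_\nu^2<0$. This contradicts minimality. So $P$ has $2(n-1)$ vertices, and its cells have length less than $\pi$.

Suppose that (c) holds on the cell of a vertex $b$. Replace $\pm b$ by $\pm(b+tu)$ and take the convex hull, which lies in $\mathcal P$. The right derivative of the support function at $t=0$ is $\langle u,\cdot\rangle$ inside the cell and $\max(\langle u,\cdot\rangle,0)$ at its ends. It is even, and it vanishes outside this cell and its opposite. By dominated convergence the squared distance has negative right derivative, which is again a contradiction.

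So each cell satisfies (a) or (b). Adjacent cells share an end, so all cells satisfy the same one. Since $r\not\equiv0$, it is (b).

**Step 2. The shape of $P$.** By (b), the interior of each cell of $P$ contains a kink of $K$. Modulo $\pi$, there are $n-1$ such cells and $n$ such kinks. Hence each closed cell of $P$ contains at most two kinks of $K$. It therefore has length less than $\pi/50$, and meets at most three cells of $K$.

Let $b$ be a vertex of $P$, and let $\zeta^-<\zeta^+$ be the zeros of $r$ in its cell. Let $a^\pm$ be vertices of $K$ whose cells contain $\zeta^\pm$. Then $b\notin K$, and $K$ lies in the wedge

$$\{x:\langle x-b,\zeta^-\rangle\le0,\ \langle x-b,\zeta^+\rangle\le0\}.$$

The points $a^-$ and $a^+$ lie on the two boundary rays of this wedge. Thus

$$K\subset\{b+\tau_1(a^--b)+\tau_2(a^+-b):\tau_1,\tau_2\ge0\}. \tag{5.1}$$

The angle at $b$ is $\pi-(\zeta^+-\zeta^-)$, which is obtuse. Therefore

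$$\|b-a^\pm\|\le\|a^+-a^-\|\le2\log n. \tag{5.2}$$

So $b$ is within $4\log n$ of each vertex of $K$ whose cell meets its own, and the edges of $P$ have length at most $8\log n$.

Label the vertices counterclockwise. Those of $K$ are $a_j$, with cells $[\alpha_{j-1},\alpha_j]$ and $a_{j+n}=-a_j$. Those of $P$ are $b_j$, with cells $[\beta_{j-1},\beta_j]$ and $b_{j+n-1}=-b_j$. Some cell of $K$ has no kink of $P$ in its interior, so we may assume that the cell of $a_0$ lies in the cell of $b_0$. Then $\alpha_0\le\beta_0$ and $\beta_{n-2}\le\alpha_{n-1}$.

Each interval $(\beta_{j-1},\beta_j)$ contains a kink of $K$. Induction upward from the first inequality and downward from the second gives

$$\beta_{j-1}\le\alpha_j\le\beta_j\qquad(0\le j\le n-1). \tag{5.3}$$

Finally, choose $\gamma_j\in(\beta_{j-1},\beta_j)$ with $r(\gamma_j)>0$. In direction $\gamma_j$, the point $b_j$ is the unique maximizer among all vertices of $P$ and $K$.

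**Step 3. A family between $K$ and $P$.** We construct points $x_0(t),\dots,x_{n-1}(t)$ for $t\in(0,1)^2$. Put $x_{j+n}=-x_j$ and $e_j=x_{j+1}-x_j$. The points will have the following properties.

- **(F1)** $x_0,\dots,x_{2n-1}$ are the vertices of a convex polygon $Q_t$, in counterclockwise order, and $\|e_j\|\le20\log n$.
- **(F2)** $\min(h_K,h_P)\le h_{Q_t}\le\max(h_K,h_P)$ everywhere.
- **(F3)** The list depends on $t$ only by adding $t_1u_1$ to one point and $t_2u_2$ to one point, for fixed vectors $u_1,u_2$. These two **moving points** may be the same.
- **(F4)** Some $k$ edges not incident to a moving point or its opposite match a reservoir up to sign, with error at most $\eta$ each, where

$$k\eta+n^{-13}<\kappa:=\frac{|\det(u_1,u_2)|}{\max(\|u_1\|,\|u_2\|)}.$$

All points will lie in $\operatorname{conv}(K\cup P)$, which gives the upper bound in (F2). The bound on the edges will follow directly from the distances in Step 2. For the rest of (F1), we give each point a direction in which it is the unique maximizer. The points then have the same cyclic order as their directions. Put $\delta=n^{-12}$.

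*Case 1. There are $p\in[0.1n,0.3n]$ and $q\in[0.7n,0.9n]$ such that $u_1=b_p-a_p$ and $u_2=b_{q-1}-a_q$ both have norm at least $\delta$.*

Put $x=a_p+t_1u_1$ and $y=a_q+t_2u_2$, and take the $n$ points

$$b_0,\dots,b_{p-1},\ x,\ a_{p+1},\dots,a_{q-1},\ y,\ b_q,\dots,b_{n-2}.$$

On $[\beta_{-1},\beta_{p-1}]$ and $[\beta_{q-1},\beta_{n-2}]$ we have $h_{Q_t}\ge h_P$. On $[\alpha_p,\alpha_{q-1}]$ we have $h_{Q_t}\ge h_K$. By (5.3), the arc $[\beta_{p-1},\alpha_p]$ lies in the cells of both $a_p$ and $b_p$. There $\langle x,\cdot\rangle$ is a convex combination of $h_K$ and $h_P$. The same holds for $y$ on $[\alpha_{q-1},\beta_{q-1}]$. These arcs cover a half circle, so (F2) holds.

The only kink of $K$ inside the cell of $b_p$ is $\alpha_p$, so (b) forces $r(\alpha_p)>0$. Hence $r$ has a zero $\zeta\in(\beta_{p-1},\alpha_p)$. In direction $\zeta$, the maximizers among the vertices of $K$ and $P$ are exactly $a_p$ and $b_p$. So $u_1\perp\zeta$, and $x$ is the unique maximizer among our points. In the same way, a zero $\zeta'\in(\alpha_{q-1},\beta_{q-1})$ serves for $y$, and $u_2\perp\zeta'$.

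For a listed $b_j$, use $\gamma_j$. For a listed $a_j$, use a direction interior to its cell and close to $\beta_{j-1}$, where $r<0$. These directions are in the listed order, which proves (F1).

Modulo $\pi$, each of the two arcs between $\zeta$ and $\zeta'$ contains at least $n/20$ kinks of $K$. Thus $\kappa\ge\delta\sin(\pi/100)>n^{-13}$. The edges from $a_{p+1}$ to $a_{q-1}$ include a reservoir, so (F4) holds with $\eta=0$.

*If Case 1 fails,* then $\|b_j-a_j\|<\delta$ throughout the first range, or $\|b_{j-1}-a_j\|<\delta$ throughout the second. So at least $0.2n-3$ consecutive edges of $P$ match consecutive edges of $K$ within $2\delta$. The two constructions below alter at most two adjacent edges of $P$, and their opposites. A run of at least $n/20$ matching edges survives. Hence (F4) holds with $\eta=2\delta$, provided that $\kappa\ge n^{-11}$. Since $\max|r|\ge\rho$, one of the following two cases occurs.

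*Case 2. Case 1 fails, and $r(\theta)\ge\rho$ for some $\theta$.*

Let $\theta$ lie in the cell of the vertex $b$ of $P$. Then $\operatorname{dist}(b,K)\ge\rho$. Take $a^\pm,\zeta^\pm$ as in Step 2, and put $\lambda=\rho/n$. In the vertex list of $P$, replace $b$ by the two points

$$x=b+t_1\lambda(a^--b),\qquad y=b+t_2\lambda(a^+-b).$$

They are the unique maximizers in directions $\zeta^-$ and $\zeta^+$ respectively. The other vertices keep their directions $\gamma_j$. This gives (F1).

Outside the cells of $\pm b$ we have $h_{Q_t}\ge h_P$. The function $\langle a^--b,\cdot\rangle$ vanishes at $\zeta^-$ and is negative at $\zeta^+$. So it is nonnegative on the part of the cell before $\zeta^-$, and there $\langle x,\cdot\rangle\ge h_P$. Likewise $\langle y,\cdot\rangle\ge h_P$ on the part after $\zeta^+$.

Now let $\omega\in[\zeta^-,\zeta^+]$, and put $D=\max_\pm\langle a^\pm-b,\omega\rangle\le0$. By (5.2), every point of $K$ has $\tau_1+\tau_2\ge\rho/(2\log n)\ge\lambda$ in (5.1). Therefore

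$$h_K(\omega)\le\langle b,\omega\rangle+\lambda D\le\max(\langle x,\omega\rangle,\langle y,\omega\rangle).$$

This proves (F2).

The triangle $a^-ba^+$ is obtuse at $b$, so the altitude from $b$ ends on $[a^-,a^+]\subset K$ and has length at least $\rho$. Hence $|\det(a^--b,a^+-b)|\ge\rho\|a^+-a^-\|$. By (5.2), $\kappa\ge\lambda\rho=n^{-11}$.

*Case 3. Case 1 fails, and $r(\theta)\le-\rho$ for some $\theta$.*

Let $\theta$ lie in the cell of the vertex $a$ of $K$. By (T1) and (T2), on the unit circle

$$h_K\ge\frac12\cdot\frac n{101}\cdot\frac1n\cos\frac\pi{100}>\frac1{300}.$$

So $K$ contains the square $[0,1/n]^2$. Put $\lambda=\rho/n^2$, and add to the vertex list of $P$ the point

$$x=(1-\lambda)a+\frac\lambda n(t_1,t_2)\in K.$$

Since $\|x-a\|\le\lambda n\log n<\rho$, the point $x$ is the unique maximizer in direction $\theta$. The vertices of $P$ keep their directions $\gamma_j$. Insert $x$ at the position of $\theta$ among the $\gamma_j$, which does not depend on $t$. Then (F1) holds. Also $Q_t\supset P$ gives (F2), and $\kappa=\lambda/n=n^{-8}$.

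**Step 4. Cancelling the linear error.** For $\epsilon\in\{\pm1\}^n$, define the student

$$W(\epsilon,t)=(\epsilon_je_j(t))_{0\le j<n}.$$

By (F1) it lies off $\Sigma$, its polygon is $Q_t$, and its word is $(\epsilon,-\epsilon)$. With $\epsilon_{-1}=-\epsilon_{n-1}$, summation by parts gives

$$s(W(\epsilon,t))=\sum_{j=0}^{n-1}(\epsilon_{j-1}-\epsilon_j)\,x_j(t).$$

Prescribe at most four signs so that $\epsilon_{j-1}\ne\epsilon_j$ at each moving point. Put $t^0=(\frac12,\frac12)$. By (F3),

$$s(W(\epsilon,t))=s(W(\epsilon,t^0))\pm(2t_1-1)u_1\pm(2t_2-1)u_2.$$

As $t$ ranges over $(0,1)^2$, this covers the open disc of radius $\kappa$ around $s(W(\epsilon,t^0))$. By Lemma 2.7 and (F4), that disc contains $s(V)$ for at least $2^{n-k-5}$ sign vectors. For each of them, choose $t$ so that $W=W(\epsilon,t)$ satisfies $s(W)=s(V)$ exactly.

By (F2), $|h_{Q_t}-h_K|\le|h_P-h_K|$ everywhere, with strict inequality wherever $h_{Q_t}\ne h_P$. This is a nonempty open set, because $Q_t$ has more vertices than $P$. Since $\nu$ has full support, (3.1) gives

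$$L(W)=\tfrac12\|h_{Q_t}-h_K\|_\nu^2<c_\nu.$$

One word comes from at most $2n$ sign vectors, so these students have at least $2^{n-k-6}/n$ different words. Since $L\ge c_\nu$ on $\Sigma$, Lemma 2.3 gives at least

$$2^{n-k-6}/n-1\ge2^{n-2n^{2/3}}$$

spurious valleys at a level below $c_\nu$.

Being 13-typical is a property of $V$ alone. The statement about random teachers therefore follows from Lemma 2.5. □
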